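# When Logarithmic Communication Suffices for Distributed Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider prediction with $n$ experts over $T$ days, where the data are spread across $s$ servers and each day's loss aggregates the local losses, for instance by an $\ell_p$ norm. Known protocols select one expert per day, and their communication is linear in $n$. We keep their benchmark, let each server form its own prediction, and determine when the linear dependence is necessary. For every loss on finite domains and every competitive ratio, the communication needed for small constant regret is $O(\log n)$, $\tilde\Theta(\min(n,T))$, or $\tilde\Theta(n)$. The two transitions are rounding gaps of one linear program. We compute them exactly for every monotone submodular function of binary mistakes. For the $\ell_p$ norm, both tend to $2^{1-1/p}$ as $s$ grows. For convex local losses no approximation is needed, and we remove the term linear in $n$ from the bound of Woodruff and Zhou. We also show that their factor $\max(s^{1-2/p},1)$ is, up to constants, the slowdown in learning caused by a budget of $n^{1-\Omega(1)}$ bits.

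## 1 Introduction

Many learning systems make predictions at several sites and are judged on their joint performance. A group of hospitals may deploy diagnostic models on separate populations, and a service may be charged each day for its worst region. The candidate models are the experts, and there can be very many of them: a grid over a few dozen hyperparameters is already too large to transmit. Learning with expert advice suits such classes because the regret of the multiplicative weights update (MWU) algorithm, $O(\sqrt{(\log n)/T})$, grows only logarithmically with the number of experts.

Communication bounds for the distributed problem lack this feature. Jia et al. [JPT+25] use $\tilde O(n/R^2+Ts)$ bits for regret $R$ when local losses are summed. Woodruff and Zhou [WZ26] handle the $\ell_p$ norm. Writing
$$s_p:=\max(s^{1-2/p},1),$$
they obtain regret $O(Rs^{1/p}\sqrt{\log n})$ with $\tilde O((n+s)s_p/R^2)$ bits, and they ask about submodular and $\ell_\infty$ losses. In both works, a coordinator estimates the loss of every expert and selects one.

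However, competing with the best expert does not require identifying it. We ask for which losses the servers can *predict* nearly as well as the best expert using communication logarithmic in $n$. For sums the question is trivial, since each server can run MWU alone. It arises with the non-additive losses of [WZ26], where the cost of a mistake at one server depends on what happens at the others.

### 1.1 Distributed Prediction with Experts in the Coordinator Model

Server $j\in[s]$ has a prediction set $A_j$ and an outcome set $Y_j$. Let $A=\prod_jA_j$ and $Y=\prod_jY_j$. A loss $F:A\times Y\to\mathbb R_{\ge0}$ is known to all parties, and $n\ge2$.

**Prediction with experts.** On day $t$, server $j$ sees advice $x_1(j,t),\dots,x_n(j,t)\in A_j$, predicts $a(j,t)\in A_j$, and then sees an outcome $y(j,t)\in Y_j$. Omitting $j$ denotes the vector over all servers. Expert $i$ has loss $L_i(t)=F(x_i(t),y(t))$. For $\alpha\ge1$, the *$\alpha$-regret* of a protocol is the supremum of
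$$\frac1T\left(\mathbb E\sum_{t}F(a(t),y(t))-\alpha\min_{i\in[n]}\sum_tL_i(t)\right)$$
over inputs fixed in advance. *Regret* means $1$-regret.

An *$\ell_p$ loss* has the form $F(a,y)=\|(\lambda_j(a_j,y_j))_j\|_p$, with local losses $\lambda_j\in[0,1]$. With $\ell_i(j,t)=\lambda_j(x_i(j,t),y(j,t))$, the benchmark is that of [WZ26]. The local losses are *convex* if each $A_j$ is convex and $\lambda_j$ is convex in the prediction. Every table of losses $\ell_i(j,t)\in[0,1]$ arises in this way, by letting each server play a mixture of experts as in [FS97].

Our learner has more freedom than that of [JPT+25, WZ26], since the servers need not follow a selected expert. Remark 4.4 shows that some such freedom is necessary for $p>1$.

**Communication complexity.** The servers may talk to a coordinator before and after each prediction. Based on earlier bits and its coins, the coordinator decides which link carries the next bit and in which direction, or ends the exchange. Public and private randomness are available. The *cost* of a protocol is the worst-case total number of bits over all $T$ days. Memory and computation are unrestricted.

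### 1.2 Our Contributions

As a warm-up, we remove $n$ from the communication bound for convex local losses.

**Theorem 1.1.** *Consider an $\ell_p$ loss with convex local losses, where $1\le p\le\infty$. For each $m\in[T]$, there is a protocol with regret at most $6s^{1/p}\sqrt{s_p\ln n/m}$ and cost $O(ms\log(2ms))$. In particular, if $\sqrt{s_p/T}\le R\le1$, then regret $O(Rs^{1/p}\sqrt{\log n})$ is achievable with*
$$O\left(\frac{s\cdot s_p}{R^2}\log\frac{2s}{R}\right)\text{ bits.}$$

Even with $m=T$, this protocol needs $s_p$ times as many days as centralized MWU to reach a given regret. We next show that this slowdown cannot be avoided.

**Theorem 1.2.** *Consider the $\ell_p$ loss with $A_j=[0,1]$, $Y_j=\{0,1\}$ and $\lambda_j(a,y)=|a-y|$. Let $k=\lfloor\log_2\frac{n}{500(C+1)}\rfloor$, and suppose $k\ge1$ and $T\ge sk$. Every protocol of cost $C$ has regret at least $\frac1{11}s^{1/p}\sqrt{s_pk/T}$.*

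Thus, for large $n$ and $T\ge s\log_2n$, every budget between a constant multiple of $sT\log(2sT)$ and $n^{0.99}$ has minimax regret $\Theta(s^{1/p}\sqrt{s_p\log n/T})$. Uniformly in $s$, this matches the centralized rate exactly when $p\le2$.

Our main result covers every loss on finite sets, with no assumption of convexity, monotonicity or symmetry. For a tuple $q=(q_1,\dots,q_s)$ of distributions on $A_1,\dots,A_s$, define the optimal transport relaxation
$$F^-(q,y)=\min\left\{\mathbb E_{x\sim\mu}F(x,y):\ \mu\text{ is a distribution on $A$ with marginals }q_1,\dots,q_s\right\}.$$
Let $Q=\prod_jQ_j$, where $Q_j$ is a finite nonempty set of distributions on $A_j$. An *$\alpha$-rounding of $Q$* is a random tuple of maps $\rho_j:Q_j\to A_j$ such that $\rho(q)=(\rho_j(q_j))_j$ satisfies
$$\mathbb E\,F(\rho(q),y)\le\alpha F^-(q,y)\qquad\text{for all }q\in Q,\ y\in Y.$$

Let $\alpha_{\rm loc}$ be the least $\alpha\ge1$ for which every $Q$ has an $\alpha$-rounding. Define $\alpha_{\rm joint}\le\alpha_{\rm loc}$ in the same way, using only sets with $|Q|=1$. Informally, a server knows only its own marginal in the first definition and knows all marginals in the second. Each value is attained by compactness, unless no $\alpha$ qualifies, in which case we set it to $\infty$.

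**Theorem 1.3 (Trichotomy).** *Fix finite $A$ and $Y$, a loss $F:A\times Y\to[0,1]$, a ratio $\alpha\in[1,\infty)$, and a sufficiently small $\varepsilon>0$. There is a constant $c$ such that, for $n\ge c$ and $T\ge c\log n$, the least cost of a protocol with $\alpha$-regret at most $\varepsilon$ is*

1. *$O(\log n)$, if $\alpha\ge\alpha_{\rm loc}$;*
2. *$\Omega(\min(n,T))$ and $O(\min(n\log n,T))$, if $\alpha_{\rm joint}\le\alpha<\alpha_{\rm loc}$;*
3. *$\Omega(n)$ and $O(n\log n)$, if $\alpha<\alpha_{\rm joint}$.*

*The constants depend only on $F,\alpha,\varepsilon$. All three cases occur.*

Finally, we locate the transitions for classification under the aggregates studied or proposed in [WZ26].

**Theorem 1.4.** *Let $0<\varepsilon<1$.*

*(a) Let labels be binary and $F(a,y)=f(\{j:a_j\ne y_j\})$, where $f$ is monotone and submodular with $f(\emptyset)=0$ and $f([s])=1$. For a uniformly random $U\subseteq[s]$,*
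$$\alpha_{\rm joint}=\alpha_{\rm loc}=\beta(f):=\max_{S:\,f(S)>0}\frac{2\,\mathbb Ef(S\cap U)}{f(S)}.$$
*There is a protocol with $\beta(f)$-regret at most $\varepsilon$ and cost $O(ms\log(2ms))$, for some $m=O(s\varepsilon^{-2}\log n)$ and all $T\ge m$.*

*(b) Let $F(a,y)=s^{-1/p}\|(\mathbf 1[a_j\ne y_j])_j\|_p$, with $1\le p\le\infty$ and any finite set of at least two labels. There is a protocol with $2^{1-1/p}$-regret at most $\varepsilon$ and cost $O(ms\log(2ms))$, for some $m=O(s_p\varepsilon^{-2}\log n)$ and all $T\ge m$. If $\alpha\le\left(\frac{2s}{s+1}\right)^{1-1/p}-4\varepsilon$, then $\alpha$-regret at most $\varepsilon$ requires cost at least $\varepsilon^2n/5-s$.*

*(c) In (b) with binary labels, fix $p$, $s$ and $\alpha<s^{1-1/p}/2$. For sufficiently small fixed $\varepsilon$, $\alpha$-regret at most $\varepsilon$ requires cost $\Omega(\log\min(n,T))$.*

For example, take the $\ell_2$ norm of the mistakes, with $T\ge n$. Given any $\alpha<\sqrt2$ and a large enough fixed $s$, ratio $\sqrt2$ costs $\Theta(\log n)$ bits, while ratio $\alpha$ costs $\tilde\Theta(n)$ bits. Figure 1 compares our bounds with earlier ones.

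| Reference | Loss | Learner | Ratio | Communication |
|---|---|---|---|---|
| [JPT+25] | $\ell_1$ | selects | $1$ | $\tilde O(n/R^2+Ts)$ |
| [WZ26] | $\ell_p$ | selects | $1$ | $\tilde O((n+s)s_p/R^2)$ |
| Theorem 1.1 | $\ell_p$, convex | predicts | $1$ | $\tilde O(s\cdot s_p/R^2)$ |
| Theorem 1.4 | $\ell_p$, mistakes | predicts | $2^{1-1/p}$ | $\tilde O(s\cdot s_p/R^2)$ |
| Theorem 1.4 | $\ell_p$, mistakes | predicts | below $(\frac{2s}{s+1})^{1-1/p}$ | $\Omega(n)-s$ |

*Figure 1: Upper bounds are for additive term $\tilde O(Rs^{1/p})$. The lower bound is for a constant gap in the ratio and a small constant normalized additive term. Tildes hide polylogarithmic factors.*

**Algorithmic and technical novelties.** Our logarithmic protocols never estimate the global loss of an expert. Each server keeps its own weights and reports a short summary of its weighted advice. The coordinator answers with an optimal dual solution, which splits a lower bound on the loss of *every* expert into local charges. The servers thereby learn the value of the relaxation $F^-$, and they pay only for rounding it.

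The main point is that no protocol with sublinear communication does better. Given marginals that are hard to round, we plant one expert whose advice follows the optimal coupling, among experts whose advice is independent across servers with the same marginals. The planted expert attains the relaxed value, yet a transcript of $o(n)$ bits is almost independent of its advice, however large $T$ is. Every rounding gap therefore becomes a communication lower bound.

### 1.3 Preliminaries

We use the following guarantee for MWU; see, e.g., [CL06].

**Fact 1.5.** *Let $z^1,\dots,z^m\in\mathbb R^n_{\ge0}$ and $\eta>0$. Let $w^b$ be the distribution with $w^b(i)\propto\exp(-\eta\sum_{b'<b}z^{b'}(i))$. For every $i$,*
$$\sum_b\left(\langle w^b,z^b\rangle-z^b(i)\right)\le\frac{\ln n}\eta+\frac\eta2\sum_b\|z^b\|_\infty^2.$$

We also need the Lovász extension.

**Fact 1.6** ([Edm70, Lov83]). *Let $f$ be monotone and submodular with $f(\emptyset)=0$. For $u\in[0,1]^s$, let $\hat f(u)=\int_0^1f(\{j:u_j>\theta\})\,d\theta$. Then $\hat f(u)$ is the minimum of $\mathbb Ef(S)$ over random sets with $\Pr[j\in S]=u_j$ for all $j$. It is also the maximum of $\langle g,u\rangle$ over $g\ge0$ with $\sum_{j\in S}g_j\le f(S)$ for all $S$.*

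Mutual information $\mathrm I$ and divergence $\mathrm{KL}$ are in nats. The squared Hellinger distance is
$$h^2(P,P')=\tfrac12\|\sqrt P-\sqrt{P'}\|_2^2=1-\sum_\omega\sqrt{P(\omega)P'(\omega)}.$$
It is jointly convex, and $\mathrm{TV}^2\le2h^2\le\mathrm{KL}$.

In a *blackboard protocol*, everyone sees every bit. Once the coordinator's coins are made public, a protocol in our model is a blackboard protocol of the same cost. With public coins fixed, the probability of a transcript $\omega$ on input $(x_1,\dots,x_s)$ factors as $\prod_jp_j(\omega,x_j)$. This is the *rectangle property* [BJKS04].

## 2 Related Works

### 2.1 Classic Learning with Experts

**Weighted majority.** Littlestone and Warmuth [LW94] showed that deterministic weighted majority loses essentially a factor of two, and that randomization removes it. In Theorem 1.4, a factor between one and two returns for randomized learners because communication is limited.

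**Shared losses.** The closest precursor of our warm-up is the work of Dekel, Long and Singer [DLS07] on parallel tasks whose losses are combined by a norm. They scale Perceptron updates by a dual vector, and the quantity $\sqrt{s_p}$ appears in their bounds. Theorem 1.1 combines that idea with MWU, quantization, and the sampling of one day per block [AK08]. Hazan and Kale [HK12] use the Lovász extension for online submodular minimization. These works do not study communication complexity.

### 2.2 Learning with Limited Communication

**Distributed experts.** Kanade, Liu and Radunović [KLR12] study the case of one active site per day. Jia et al. [JPT+25] complement their protocols with an $\Omega(n/R^2)$ lower bound for selection, assuming bounded server memory. Our lower bounds allow arbitrary predictions and unbounded memory.

**Avoiding the dimension.** Exchanging predictions in place of features is a known way to save communication [HKLS11, CGG+25]. Acharya et al. [ADFS19] learn linear models from i.i.d. data with communication logarithmic in the dimension. Kane et al. [KLMY19] separate proper from improper batch learning in a model where parties exchange examples.

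**Lower bounds.** Hiding a signal in one of many coordinates is the approach of [Sha14, BGM+16], and Dagan and Shamir [DS18] study hidden correlations. Our Lemma 4.2 adapts the argument of Braverman et al. [BGM+16], which rests on an inequality of Jayram [Jay09]. We apply it to a planted row with arbitrary dependence across servers and days. Turning a relaxation gap into a matching hardness result is familiar from constraint satisfaction [Rag08], multiway partitioning [EVW13] and sketching [CGSV21]. We know of no earlier classification of this kind for distributed online learning.

## 3 Warm-Up: Convex Losses

We first describe the learning scheme behind all of our protocols. Let $w=(w_1,\dots,w_s)$, where $w_j$ is a distribution on $[n]$ held by server $j$. Let $\Phi_t(w)$ be a surrogate loss determined by $w$ and the input of day $t$.

A *$(B,G,\delta)$-pricing step* for $\Phi$ is a deterministic exchange of at most $B$ bits at the end of day $t$. It must leave each server $j$ with a vector $z_j\in\mathbb R^n_{\ge0}$, such that $\sum_j\|z_j\|_\infty^2\le G^2$ and
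$$\Phi_t(w)-L_i(t)\le\sum_j\big(\langle w_j,z_j\rangle-z_j(i)\big)+\delta\qquad\text{for all }i\in[n].\tag{1}$$

> **Algorithm 1: Local MWU with prices**
>
> 1. Split $[T]$ into $m$ nonempty intervals $J_1,\dots,J_m$ of length at most $H=\lceil T/m\rceil$. With public coins, draw independent uniform days $\tau_b\in J_b$.
> 2. Start with every $w_j$ uniform, and set $\eta=\sqrt{2s\ln n/(mG^2)}$.
> 3. Keep $w$ fixed during $J_b$. Run the pricing step on day $\tau_b$, obtaining $z_1^b,\dots,z_s^b$.
> 4. After $J_b$, server $j$ multiplies each $w_j(i)$ by $\exp\big(-\eta\frac{|J_b|}{H}z^b_j(i)\big)$ and normalizes.

**Lemma 3.1.** *Algorithm 1 costs at most $mB$ bits. If $w(t)$ denotes its weights on day $t$, then for every $i$,*
$$\frac1T\,\mathbb E\sum_t\big(\Phi_t(w(t))-L_i(t)\big)\le3G\sqrt{\frac{s\ln n}{m}}+\delta.$$

*Proof.* The weights $w^b$ used in $J_b$ are independent of $\tau_b$. Hence the expected sum equals $\mathbb E\sum_b|J_b|\,(\Phi_{\tau_b}(w^b)-L_i(\tau_b))$. By (1), this is at most
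$$\delta T+H\,\mathbb E\sum_j\sum_b\frac{|J_b|}H\big(\langle w_j^b,z_j^b\rangle-z_j^b(i)\big).$$
Applying Fact 1.5 at each server bounds the double sum by $\frac{s\ln n}\eta+\frac{\eta mG^2}2=G\sqrt{2sm\ln n}$. The claim follows from $H\le2T/m$. ∎

We now give a pricing step for norms and Lovász extensions. Let $\mathcal G\subseteq[0,1]^s$ be compact and nonempty, with $\|g\|_2\le G$ for all $g\in\mathcal G$. Put $N(u)=\max_{g\in\mathcal G}\langle g,u\rangle$.

**Lemma 3.2.** *Suppose $L_i(t)=N\big((\ell_i(j,t))_j\big)$, where server $j$ knows $\ell_i(j,t)\in[0,1]$. Let $u_j=\sum_iw_j(i)\ell_i(j,t)$. Then $\Phi_t(w)=N(u)$ has an $(O(s\log(2ms)),G,2/m)$-pricing step.*

*Proof.* Server $j$ rounds $u_j$ down to a multiple $\tilde u_j$ of $1/(ms)$ and sends it. The coordinator finds $g\in\mathcal G$ with $\langle g,\tilde u\rangle=N(\tilde u)$, rounds it down in the same way to $\tilde g$, and returns $\tilde g_j$. Server $j$ sets $z_j(i)=\tilde g_j\ell_i(j,t)$.

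Then $\sum_j\|z_j\|_\infty^2\le G^2$, and $\sum_jz_j(i)\le\sum_jg_j\ell_i(j,t)\le L_i(t)$. Moreover,
$$\sum_j\langle w_j,z_j\rangle=\langle\tilde g,u\rangle\ge\langle g,\tilde u\rangle-\frac1m=N(\tilde u)-\frac1m\ge N(u)-\frac2m.$$
These inequalities give (1). ∎

*Proof of Theorem 1.1.* Take $\mathcal G$ to be the nonnegative part of the unit ball dual to $\ell_p$. We may take $G=\max(1,s^{1/p-1/2})$, so that $G\sqrt s=s^{1/p}\sqrt{s_p}$. Server $j$ predicts $\sum_iw_j(i)x_i(j,t)$. By convexity its local loss is at most $u_j$, so the day's loss is at most $\|u\|_p$. By Lemmas 3.1 and 3.2, the regret is at most
$$3s^{1/p}\sqrt{s_p\ln n/m}+2/m\le6s^{1/p}\sqrt{s_p\ln n/m}.$$
For the last assertion, set $m=\lceil s_p/R^2\rceil$. ∎

## 4 Communication-Regret Trade-Off

In this section, we show that a short transcript is nearly independent of a planted expert, and we deduce Theorem 1.2. We start with Jayram's inequality, whose proof we include for completeness.

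**Lemma 4.1** ([Jay09]). *Let $\{P_x\}$ be distributions indexed by $s$-tuples, with the rectangle property. For tuples $x$ and $\zeta$, let $x^S$ agree with $\zeta$ on $S$ and with $x$ elsewhere. Then $h^2(P_x,P_\zeta)\le3.5\sum_jh^2(P_x,P_{x^{\{j\}}})$.*

*Proof.* Write $d(S)=h^2(P_x,P_{x^S})$. For disjoint $S$ and $S'$, the rectangle property gives $P_{x^S}P_{x^{S'}}=P_xP_{x^{S\cup S'}}$ pointwise. Hence $h^2(P_{x^S},P_{x^{S'}})=d(S\cup S')$.

Let $S_1,\dots,S_r$ be disjoint with $r$ even, and put $v_a=\sqrt{P_{x^{S_a}}}-\sqrt{P_x}$. The inequality $\sum_{a<b}\|v_a-v_b\|^2\le r\sum_a\|v_a\|^2$ becomes
$$\sum_{a<b}d(S_a\cup S_b)\le r\sum_ad(S_a).$$
A uniformly random perfect matching of $[r]$ contains each pair with probability $1/(r-1)$. So we can merge the sets in pairs while multiplying the sum of their $d$-values by at most $r/(r-1)$.

Begin with the singletons, padded by empty sets to a power of two, and merge until one set remains. The total factor is at most $\prod_{l\ge1}(1-2^{-l})^{-1}<3.5$. ∎

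**Lemma 4.2 (Hidden expert).** *Let $X_{ij}\sim\nu_j$, for $i\in[n]$ and $j\in[s]$, be independent finitely supported random variables, and let server $j$ hold column $j$. Let $\mu$ be a distribution on rows whose marginals satisfy $\mu_j\le\kappa\nu_j$ pointwise. For a blackboard protocol of cost $D$, let $P$ be the law of the transcript, and let $P_{i,\zeta}$ be its law when row $i$ is replaced by $\zeta$. Then*
$$\frac1n\sum_i\mathbb E_{\zeta\sim\mu}\mathrm{TV}(P_{i,\zeta},P)^2\le\frac{5\kappa D}{n}.$$

*Proof.* By convexity, we may fix the public coins. Let $\Pi$ be the transcript on input $X$. Fix $i$ and write $P_x=P_{i,x}$. The other rows act as independent private coins, so $\{P_x\}$ has the rectangle property.

Draw $x,x'\sim\prod_j\nu_j$ and $\zeta\sim\mu$ independently, and note that $P=\mathbb E_xP_x$. Convexity, Lemma 4.1 and $\mu_j\le\kappa\nu_j$ give
$$\mathbb Eh^2(P,P_\zeta)\le\mathbb Eh^2(P_x,P_\zeta)\le3.5\kappa\sum_j\mathbb Eh^2\big(P_x,P_{(x'_j,x_{-j})}\big).$$
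For fixed $x_{-j}$, put $\bar P=\mathbb E_{x_j}P_x$. Since the mean minimizes expected squared distance,
$$\mathbb E_{x_j,x_j'}h^2\big(P_x,P_{(x_j',x_{-j})}\big)=\mathbb E_{x_j}\Big\|\sqrt{P_x}-\mathbb E_{x_j}\sqrt{P_x}\Big\|^2\le2\,\mathbb E_{x_j}h^2(P_x,\bar P)\le\mathbb E_{x_j}\mathrm{KL}(P_x\|\bar P).$$
The right side averages to $\mathrm I(X_{ij};\Pi\mid X_{i,-j})$. This equals $\mathrm I(X_{ij};\Pi)$, because the columns are independent and, by the rectangle property, remain so given $\Pi$.

By independence of the entries, $\sum_{i,j}\mathrm I(X_{ij};\Pi)\le\mathrm I(X;\Pi)\le D\ln2$. We conclude using $\mathrm{TV}^2\le2h^2$ and $7\ln2<5$. ∎

The lemma lets the planted expert look somewhat better than a typical expert at each server. We use this to make every server pay for learning separately.

**Lemma 4.3.** *In the setting of Theorem 1.2, let $k\ge1$ be any integer with $500(C+1)2^k\le n$ and $sk\le T$. Every protocol of cost $C$ has regret at least $\frac1{11}\sqrt{sk/T}$.*

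*Proof.* Write the two outcomes as signs. Replace a fractional prediction by a random sign $a$ with the corresponding mean, so that its expected local loss is $\mathbb E(1-ay)/2$.

*The input.* Let $r\ge T/(3sk)$ be the largest odd integer not exceeding $T/(sk)$. Split the first $skr$ days into segments of length $r$, and let each server own $k$ of them. Except at the owner of the current day, all advice and outcomes are $+1$.

Draw $i^*\in[n]$ uniformly. Draw signs $e_1,\dots,e_{skr}$ uniformly, conditioned on a positive sum in every segment. At the owner of day $t$, the outcome $y_t$ and the advice $x_{i,t}$ for $i\ne i^*$ are independent uniform signs, while $x_{i^*,t}=e_ty_t$. The protocol's loss is at least the owner's local loss, so
$$\text{regret}\ge\frac1{2T}\sum_t\big(\mathbb Ee_t-\mathbb E[a_ty_t]\big),\tag{2}$$
where $a_t$ is the owner's prediction.

*The planted expert.* A sum $\Sigma$ of $r$ uniform signs satisfies $\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}/(\mathbb E\Sigma^4)^{1/2}\ge\sqrt{r/3}$. Hence $\sum_t\mathbb Ee_t\ge sk\sqrt{r/3}$.

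*The protocol.* Let $b_t=\mathbb E[e_t\mid e_{<t}]$. The law of $e$ has divergence $sk\ln2$ from uniform. The chain rule and Pinsker's inequality therefore give $\sum_t\mathbb Eb_t^2\le2sk\ln2$.

Fix $t$ and condition on $y_{<t}$. Let $\zeta$ be the advice of $i^*$ through day $t$. It determines $e_{<t}$, and each server's part of it has density at most $2^k$ relative to uniform advice on that server's days.

The sign $x_{i^*,t}$ is uniform and independent of $e$. Consequently $\psi(\zeta):=x_{i^*,t}b_t$ has mean zero, and it is the conditional mean of $y_t$ given $i^*$, all coins and all inputs seen before the prediction.

Stop the protocol at that prediction and append $a_t$ to the transcript. In the notation of Lemma 4.2,
$$\mathbb E[a_ty_t]=\mathbb E\Big[\psi(\zeta)\big(\mathbb E_{P_{i^*,\zeta}}a_t-\mathbb E_Pa_t\big)\Big]\le2\,\mathbb E\big[|b_t|\,\mathrm{TV}(P_{i^*,\zeta},P)\big].$$
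With $\kappa=2^k$ and $D=C+1$, the lemma bounds the mean of $\mathrm{TV}^2$ by $1/100$. Averaging over $y_{<t}$ and applying Cauchy–Schwarz twice,
$$\sum_t\mathbb E[a_ty_t]\le\frac15\sum_t\sqrt{\mathbb Eb_t^2}\le\frac{\sqrt{2\ln2}}5\,sk\sqrt r.$$
By (2), the regret is at least $0.17\,sk\sqrt r/T\ge\frac1{11}\sqrt{sk/T}$. ∎

*Proof of Theorem 1.2.* For $p\ge2$ we have $s^{1/p}\sqrt{s_p}=\sqrt s$, and the claim is Lemma 4.3.

For $p<2$, a single server can simulate the protocol on $s$ copies of its input and output the average prediction. Its loss is at most $s^{-1/p}$ times that of the protocol, and the experts' losses scale by exactly this factor. Lemma 4.3 with one server and no communication shows that the protocol has regret at least $\frac1{11}s^{1/p}\sqrt{k/T}$. ∎

**Remark 4.4 (Selection is not enough).** Suppose that there is no advice to inspect and no mixing, and each server selects one expert before seeing the day's losses. Independent copies of MWU achieve ratio $s^{1-1/p}$ without communication, by comparing the $\ell_p$ and $\ell_1$ norms. For fixed $s$, no protocol of cost $o(n)$ achieves a smaller ratio with a vanishing additive term.

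To see this, let all local losses be independent Bernoulli$(\delta)$ variables, except that expert $i^*$ has the same loss at every server. Append the day's selections to the transcript. By Lemma 4.2 with $\kappa=1$, some server selects $i^*$ with probability at most $s/n+o(1)$. The expected daily loss is thus at least $(1-o(1))(1-(1-\delta)^s)$, while $i^*$ pays $\delta s^{1/p}$. The quotient approaches $s^{1-1/p}$ as $\delta\to0$.

## 5 Full Characterization

We now prove Theorem 1.3. Throughout this section, $A$ and $Y$ are finite and $F$ takes values in $[0,1]$. Given weights $w_j$, let $q_j$ be the law of $x_i(j,t)$ for $i\sim w_j$. Server $j$ knows $q_j$ before it predicts. We first obtain prices from the dual of the transport program.

**Lemma 5.1.** *For each $\delta>0$, there are finite sets $Q_j$, maps $q_j\mapsto\tilde q_j\in Q_j$, and constants $B,G$, all depending only on $F$ and $\delta$, such that $\Phi_t(w)=F^-(\tilde q,y(t))$ has a $(B,G,\delta)$-pricing step.*

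*Proof.* By linear programming duality,
$$F^-(q,y)=\max_{\varphi\in\mathcal D_y}\sum_j\langle q_j,\varphi_j\rangle,\qquad\mathcal D_y=\Big\{\varphi:\sum_j\varphi_j(a_j)\le F(a,y)\text{ for all }a\in A\Big\}.$$
The maximizers form a nonempty face of the polyhedron $\mathcal D_y$. Fix one point in each nonempty face of each $\mathcal D_y$. There are finitely many such points, so their entries are bounded in absolute value by some $M\ge1$. Let $Q_j$ be a finite $\frac{\delta}{sM}$-net, in $\ell_1$ distance, of the distributions on $A_j$. Let $\tilde q_j$ be a nearest net point to $q_j$.

Server $j$ sends $\tilde q_j$ and $y(j,t)$. The coordinator names one of the fixed points $\varphi\in\mathcal D_{y(t)}$ that is optimal for $\tilde q$. Server $j$ sets $z_j(i)=M+\varphi_j(x_i(j,t))\in[0,2M]$, so $G=2M\sqrt s$ suffices.

Feasibility gives $\sum_jz_j(i)\le sM+L_i(t)$. Optimality gives
$$\sum_j\langle w_j,z_j\rangle=sM+\sum_j\langle q_j,\varphi_j\rangle\ge sM+F^-(\tilde q,y(t))-\delta.$$
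Together these prove (1). ∎

> **Algorithm 2: Learn the relaxation and round**
>
> 1. Run Algorithm 1 with the prices of Lemma 5.1, $\delta=\varepsilon/(2\alpha)$ and $m=\lceil9G^2s\ln n/\delta^2\rceil$.
> 2. If $\alpha\ge\alpha_{\rm loc}$: each day, draw an $\alpha$-rounding $\rho$ of $\prod_jQ_j$ with fresh public coins. Server $j$ predicts $\rho_j(\tilde q_j)$.
> 3. If $\alpha_{\rm joint}\le\alpha<\alpha_{\rm loc}$: each day, the servers send $\tilde q$. The coordinator draws an $\alpha$-rounding of $\{\tilde q\}$ and returns the predictions.

**Lemma 5.2.** *The upper bounds of Theorem 1.3 hold.*

*Proof.* Given the weights, the expected loss of Algorithm 2 on day $t$ is at most $\alpha\Phi_t(w(t))$. By Lemma 3.1, its $\alpha$-regret is at most $2\alpha\delta=\varepsilon$. Pricing costs $mB=O(\log n)$ bits. Step 2 is free, and Step 3 costs $O(T)$ bits.

It remains to give a protocol of cost $O(n\log n)$ for every $\alpha\ge1$. On each of $m=\lceil9\ln n/\varepsilon^2\rceil$ sampled days, the servers send all of their advice and outcomes. The coordinator runs Algorithm 1 as a single learner, with prices $z(i)=L_i(t)$ and surrogate $\sum_iw(i)L_i(t)$. At the start of each block, it announces an expert drawn from its weights, and all servers follow that expert. Lemma 3.1 with $s=G=1$ and $\delta=0$ bounds the regret by $\varepsilon$. ∎

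Next, we turn an obstruction to rounding into a hard input. Let $d=\sum_j\lceil\log_2|A_j|\rceil$.

**Lemma 5.3.** *Let $\pi$ be a distribution on $Q\times Y$ such that $\mathbb E_\pi F(\rho(q),y)\ge v\ge0$ for every deterministic tuple of maps $\rho_j:Q_j\to A_j$. There is a random input on which the best expert has expected average loss at most $\mathbb E_\pi F^-(q,y)$, while every protocol of cost $C$ has expected average loss at least*
$$v-\sqrt{\frac{5(C+d)}n}-\frac CT.$$
*If $|Q|=1$, the term $C/T$ can be omitted.*

*Proof.* Draw $W=(q(t),y(t))_{t\in[T]}$ i.i.d. from $\pi$. In the *null input*, the advice entries $x_i(j,t)\sim q_j(t)$ are all independent given $W$. The *planted input* differs only for a uniformly random expert $i^*$. Given $W$, its advice vectors $x_{i^*}(t)$ are drawn independently from couplings that attain $F^-(q(t),y(t))$. Its expected average loss is therefore $\mathbb E_\pi F^-(q,y)$. We show that the planted input is hard.

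*Comparing the two inputs.* Fix $t$ and condition on $W$. Stop the protocol at the predictions of day $t$, and append them to the transcript using $d$ bits. Each server's part of the planted row has the same law as in a null row, so Lemma 4.2 applies with $\kappa=1$. The loss $F(a(t),y(t))\in[0,1]$ is now a function of the transcript. Hence its expectations on the two inputs differ by at most $\sqrt{5(C+d)/n}$.

*The null input when $|Q|=1$.* Here $y(t)$ is independent of everything seen before the predictions of day $t$. The expected loss on that day is thus at least $v$.

*The null input in general.* Generate each $x_i(j,t)$ from $q_j(t)$ and an independent uniform seed. Condition on all seeds, all coins and $(q(t'),y(t'))_{t'<t}$. The pair $(q(t),y(t))$ still has law $\pi$.

Call day $t$ *silent* if no bit is sent on that day before the predictions. The coordinator initiates all communication, so the conditioning determines whether day $t$ is silent. If it is, then each $a(j,t)$ is a function of $q_j(t)$ alone, and the conditional expected loss is at least $v$. At most $C$ days are not silent, and $v\le1$. So the expected average loss is at least $v-C/T$. ∎

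**Lemma 5.4.** *The lower bounds of Theorem 1.3 hold.*

*Proof.* If $\alpha<\alpha_{\rm loc}$, some $Q$ has no $\alpha$-rounding. Consider the finite zero-sum game in which the minimizer picks $\rho$, the maximizer picks $(q,y)$, and the payoff is $F(\rho(q),y)-\alpha F^-(q,y)$. Its value is some $\gamma>0$. By the minimax theorem, some $\pi$ satisfies the hypothesis of Lemma 5.3 with $v=\alpha\mathbb E_\pi F^-+\gamma$.

The $\alpha$-regret is therefore at least $\gamma-\sqrt{5(C+d)/n}-C/T$. For $\varepsilon\le\gamma/2$, this forces
$$C\ge\min\left(\frac{\gamma^2n}{80}-d,\ \frac{\gamma T}4\right).$$
If $\alpha<\alpha_{\rm joint}$, we may take $|Q|=1$, and then $C\ge\gamma^2n/20-d$. ∎

Theorem 1.4 provides examples of the first and third cases. The next lemma provides one of the second.

**Lemma 5.5.** *There is a loss with $\alpha_{\rm joint}=1$ and $\alpha_{\rm loc}\ge4/3$.*

*Proof.* Let $s=2$ and $A_1=A_2=\{1,2,3\}$. The first server's outcome names one of seven losses: $\mathbf 1[a_1\ne a_2]$, or $\mathbf 1[a_j=l]$ for some $j\in[2]$ and $l\in[3]$. A coupling of $q_1$ and $q_2$ that minimizes disagreement attains $F^-$ for all seven at once. Hence $\alpha_{\rm joint}=1$.

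Let $Q_1=Q_2$ consist of the three uniform distributions on two labels, and consider an $\alpha$-rounding. The constraints with $F^-=0$ imply that, almost surely, $\rho_1=\rho_2$ and each distribution is mapped into its support. No label lies in all three supports, so at least two of the three pairs of distinct distributions receive different labels. Each such pair has relaxed disagreement loss $1/2$. Averaging over the pairs gives $\alpha/2\ge2/3$. ∎

Putting together Lemmas 5.2, 5.4 and 5.5 with the examples of Theorem 1.4, we obtain Theorem 1.3.

## 6 Exact Thresholds for Classification

In this section, we prove Theorem 1.4. Here $\ell_i(j,t)$ indicates a mistake of expert $i$ at server $j$, so the quantity $u_j$ of Lemma 3.2 equals $1-q_j(y_j)$. A rounding rule must work without knowing $y$, and hence without knowing $u$.

**Lemma 6.1.** *Theorem 1.4(a) holds.*

*Proof.* Write $\beta=\beta(f)$. Subadditivity and monotonicity give $1\le\beta\le2$. Let $S_\theta=\{j:u_j>\theta\}$. By Fact 1.6, $F^-(q,y)=\hat f(u)=\int_0^1f(S_\theta)\,d\theta$.

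*Rounding.* Draw a public uniform $\theta\in[0,1]$. Each server sets $\theta_j$ to $\theta$ or $1-\theta$ by an independent fair coin, and predicts $1$ exactly when $q_j(1)>\theta_j$. If $y_j=0$, it errs when $u_j>\theta_j$. If $y_j=1$, it errs when $u_j\ge1-\theta_j$. So the set of mistakes is almost surely
$$(S_\theta\cap U)\cup(S_{1-\theta}\setminus U),$$
where $U$ is uniform and independent of $\theta$. By subadditivity, the expected loss is at most
$$\frac\beta2\,\mathbb E\big[f(S_\theta)+f(S_{1-\theta})\big]=\beta\hat f(u).$$
Thus $\alpha_{\rm loc}\le\beta$.

*The protocol.* By Fact 1.6, Lemma 3.2 applies to $N=\hat f$ with $G=1$. With the rounding above, Lemma 3.1 gives $\beta$-regret at most $2(3\sqrt{s\ln n/m}+2/m)$. This is at most $\varepsilon$ for some $m=O(s\varepsilon^{-2}\log n)$.

*Optimality.* Let $S$ attain $\beta$. For $j\in S$, let $q_j$ be uniform and draw the $y_j$ independently and uniformly. For $j\notin S$, let $q_j(0)=1$ and $y_j=0$. Then $F^-(q,y)=f(S)/2$ for every such $y$. By monotonicity, every fixed prediction has expected loss at least $\mathbb Ef(S\cap U)=\beta f(S)/2$. Hence $\alpha_{\rm joint}\ge\beta$. ∎

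For more than two labels, we use a different rule. It moves from random sampling at $p=1$ to a majority vote as $p\to\infty$.

**Lemma 6.2.** *Let $1\le p<\infty$, and let $q$ be a distribution on a finite label set. There is a random label $a$ such that $\Pr[a\ne y]\le2^{p-1}(1-q(y))^p$ for every label $y$.*

*Proof.* Let $\phi(x)=1-2^{p-1}(1-x)^p$. We need $\Pr[a=y]\ge\phi(q(y))$ for all $y$, so it suffices that the positive values among the $\phi(q(y))$ sum to at most one. This is clear if at most one value is positive.

Suppose $r\ge2$ values are positive. By concavity, $\phi$ lies below its tangent at $1/2$, so $\phi(x)\le\frac12+p(x-\frac12)$. The sum is therefore at most
$$\frac r2+p\left(1-\frac r2\right)=1-(p-1)\left(\frac r2-1\right)\le1.\qquad∎$$

**Lemma 6.3.** *Theorem 1.4(b) holds.*

*Proof.* Run Algorithm 1 with the $\ell_p$ prices of Lemma 3.2. For $p<\infty$, each server rounds $q_j$ by Lemma 6.2. By Jensen's inequality, the expected $\ell_p$ norm of the mistakes is at most
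$$\Big(\sum_j2^{p-1}u_j^p\Big)^{1/p}=2^{1-1/p}\|u\|_p.$$
For $p=\infty$, each server predicts its most likely label. It then errs only if $u_j\ge1/2$, which gives the same bound. After dividing by $s^{1/p}$, Lemma 3.1 yields an additive term $O(\sqrt{s_p\log n/m})$, as required.

For the lower bound, use only two labels. Predicting any other label cannot help, so we may take $d=s$. Let every $q_j$ be uniform, and draw $y$ uniformly. The coupling in which all servers are right or all are wrong shows that $F^-(q,y)\le1/2$.

Let $V=\frac2s\mathrm{Bin}(s,\frac12)$, so that $\mathbb EV=1$ and $\mathbb EV^2=1+1/s$. For $p<\infty$, every fixed prediction has expected loss $2^{-1/p}\mathbb EV^{1/p}$. Hölder's inequality gives $\mathbb EV^{1/p}\ge(\mathbb EV^2)^{-(1-1/p)}$. Hence this loss is at least
$$v=\frac12\left(\frac{2s}{s+1}\right)^{1-1/p},$$
and the case $p=\infty$ follows by taking a limit.

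By Lemma 5.3 with $|Q|=1$, the $\alpha$-regret is at least $2\varepsilon-\sqrt{5(C+s)/n}$. It can be at most $\varepsilon$ only if $C\ge\varepsilon^2n/5-s$. ∎

It remains to show that the logarithmic cost cannot be avoided.

**Lemma 6.4.** *For the loss of Theorem 1.4(b) with binary labels, every protocol of cost $C$ has $\alpha$-regret at least*
$$\frac{s^{1-1/p}/2-\alpha}{s+1}-s\sqrt{2^C\left(\frac1T+\frac1{\sqrt n}\right)}.$$

*Proof.* Write labels as signs and draw $i^*$ uniformly. Give each day an independent uniform type in $\{0,1,\dots,s\}$. Server $j$ is *active* on types $0$ and $j$. At an inactive server, all advice and outcomes are $+1$. At an active server, all advice is independent and uniform. The outcome there contradicts $i^*$ on type $0$ and agrees with $i^*$ otherwise. The expected average loss of $i^*$ is $1/(s+1)$.

Fix a server $j$. On its active days, its advice $x_{i,t}$ and outcomes $y_t$ are independent uniform signs, and its whole input is independent of $i^*$. Let $T_j$ be the number of these days, so that $\mathbb ET_j=2T/(s+1)$. With sums over active days, its number of mistakes on days of type $j$ is
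$$\frac14\sum_t(1+x_{i^*,t}y_t)(1-a_ty_t)=\frac{T_j+\Delta}4,\qquad\Delta=\sum_tx_{i^*,t}y_t-\sum_ta_ty_t-\sum_ta_tx_{i^*,t}.$$

Fix all coins. There are at most $2^C$ complete transcripts. For each such $\omega$, consider the predictions that server $j$ would make if the communication followed $\omega$, predicting $+1$ once $\omega$ conflicts with its input so far. These depend only on its own input before each prediction. Let $\Delta^\omega$ be the resulting value of $\Delta$.

The first two sums in $\Delta^\omega$ are martingales with second moment at most $T$. For the third, averaging over $i^*$ gives
$$\mathbb E\Big(\sum_ta_tx_{i^*,t}\Big)^2\le\mathbb E\sum_{t,t'}\Big|\frac1n\sum_ix_{i,t}x_{i,t'}\Big|\le T+\frac{T^2}{\sqrt n}.$$
The actual $\Delta$ is one of the $\Delta^\omega$, so
$$\mathbb E|\Delta|\le\Big(\sum_\omega\mathbb E(\Delta^\omega)^2\Big)^{1/2}\le3T\sqrt{2^C(1/T+1/\sqrt n)}.$$
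The mistakes counted for different servers fall on different days, and each such day costs at least $s^{-1/p}$. Summing over $j$, dividing by $T$ and subtracting $\alpha/(s+1)$ proves the claim. ∎

Lemma 6.4 implies part (c). Together with Lemmas 6.1 and 6.3, it proves Theorem 1.4.

## Conclusion

We classified the dependence on $n$ and $T$ of the communication needed for distributed prediction with experts, up to a factor of $\log n$, for every finite loss and every competitive ratio. Logarithmic communication suffices precisely when the transport relaxation can be rounded locally. For convex local losses, this approach removes the term linear in $n$ from the bound of [WZ26]. For submodular functions of binary mistakes, including the maximum, it gives an exact threshold.

Our upper bounds assume an oblivious adversary, and the constants in the general trichotomy depend on the loss. For the specific losses in Theorems 1.1 and 1.4, the communication is polynomial in $s$ and the inverse accuracy, but we have not determined the best polynomial.
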